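# Horizon-Free History Clustering in Dec-POMDPs with Linear Sensors: Lossless for Three Agents, Lossless or Uncomputable for Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error-bounded planners for Dec-POMDPs cluster private histories, and their guarantees rely on discounting. We ask which arrangements of sensors allow the number of clusters to be bounded independently of the discount factor. We study linear sensor networks: the world emits streams of independent fair bits, each agent reads noiseless parities of recent bits, and actions affect only the reward. For at most four agents, or at most two streams, we prove a dichotomy. If the sensor subspaces over $\mathbb F_2(u)$ can be defined over $\mathbb F_2$, as they always can for three agents, a sliding window is exactly optimal. Its length depends only on the network and on how far back the reward looks. Otherwise, approximating the long-run value within some constant is undecidable, and no computable function of the task bounds the number of clusters needed for a small constant normalized regret at all discount factors. The range is sharp: one network with five agents and three streams falls in neither case.

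**Keywords:** decentralized stochastic control, history clustering, four subspace problem, undecidability.

Decentralized partially observable Markov decision processes (Dec-POMDPs) model teams whose members act on private observations [3]. A planner must track the joint distribution of the state and the private histories, called the occupancy state. Its size can grow exponentially with time, so planners merge histories into clusters [9,19].

Dibangoye, Buffet and Charpillet [9] merge histories that are $\delta$-probabilistically close, meaning that they induce nearly the same belief about the state and the other agents' histories. They bound the resulting loss and leave the minimum number of clusters as future work. Their analysis needs the discount factor $\gamma$ twice. It limits the horizon, and hence the number of clusters. It also damps the accumulated estimation error: for fixed $\delta>0$, their bound multiplied by $1-\gamma$ tends to the trivial value $2\|r\|_\infty$ as $\gamma\to1$.

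This raises a question about the sensors themselves. *For which arrangements of sensors can the number of clusters be bounded without help from discounting?* We study it in a class where the world has almost no memory. The world emits independent fair bits, the sensors report exact parities of recent bits, and actions change neither. Each agent's belief about the state then depends on a bounded window of its observations. Older observations can serve only for coordination.

In this paper we classify these networks completely when there are at most four agents or at most two bit streams. Only two behaviors occur: lossless clustering by a window, or no computable bound on the clusters needed for a small constant regret. A single delay can separate them. Four agents that respectively observe

$$x_t,\qquad y_t,\qquad x_t+y_t,\qquad x_t+y_{t-1}\pmod 2\tag{1}$$

show the second behavior. Removing any agent, or replacing the last sensor by $x_{t-1}+y_{t-1}$, gives the first.

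Section 1 introduces the model and the algebraic criterion. Sections 2 and 3 establish the two behaviors. Section 4 derives the dichotomy and shows that it fails for five agents. Section 5 discusses related results.

## 1 From Dec-POMDPs to Configurations of Subspaces

This section defines the networks, the clustering schemes we allow, and the criterion that governs them.

### 1.1 Linear sensor networks as Dec-POMDPs

Let $R=\mathbb F_2[u]$ and $K=\mathbb F_2(u)$. The *source* is a sequence $(\omega_t)_{t\in\mathbb Z}$ of independent uniform vectors in $\mathbb F_2^m$, which we view as $m$ streams. A *filter* is a vector $f=\sum_j f_ju^j$ in $V=R^m$. Its output at time $t$ is $\sum_j\langle f_j,\omega_{t-j}\rangle$, so multiplication by $u$ delays the output by one step. At any fixed time, the outputs form a uniformly random $\mathbb F_2$-linear functional on $V$.

**Definition 1 (Network and task).** A *linear sensor network* consists of finite sets $G_1,\dots,G_N\subset V$. At each step $t\ge1$, agent $i$ observes the outputs of the filters in $G_i$. A *task of depth $d$* consists of finite action sets $A^1,\dots,A^N$ and a rational reward $r(\omega_{t-d},\dots,\omega_t,a)$, where $a$ is the joint action.

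A network and a task form a finite Dec-POMDP whose state is a long enough block of recent source symbols. Let $U_i$ be the $R$-module generated by $G_i$. Agent $i$'s history at time $t$ consists of outputs of elements of $U_i$. The output of any given element of $U_i$ is available to it from some step on.

Let $\rho_t(\pi)$ be the expected reward of policy $\pi$ at step $t$, and let $\rho_t^*$ be its maximum. Agents may ignore their first observation, so $\rho^*_t$ is nondecreasing. Its limit $g$ is the *long-run value*.

The normalized discounted value is $v_\gamma(\pi)=(1-\gamma)\sum_t\gamma^t\rho_t(\pi)$. Decision rules at different steps do not interact, so the optimum is $v^*_\gamma=(1-\gamma)\sum_t\gamma^t\rho^*_t$, which tends to $g$ as $\gamma\to1$. The *normalized regret* of $\pi$ is $v_\gamma^*-v_\gamma(\pi)$.

The degree of a vector over $K$ is the largest degree of a coordinate, where $\deg(p/q)=\deg p-\deg q$. A fixed $K$-linear map raises degrees by at most a constant. An injective one has a left inverse, so it changes degrees by at most a constant.

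### 1.2 Clusters and twisted networks

**Definition 2 (Labels).** An agent *uses $\nu$ labels* if it maintains a label $c_t\in\{1,\dots,\nu\}$, with $c_0$ fixed, such that $c_{t+1}$ is a function of $c_t$ and the new observation, and its action is a function of $c_t$. Both functions may depend on $t$ arbitrarily.

This covers the recursive clustering of [9], whatever merging criterion is used. It also covers deterministic finite-state controllers and sliding windows.

**Definition 3 (Twisted network).** A network is *untwisted* if $K^m$ has a basis in which every subspace $KU_i$ is spanned by vectors with coordinates in $\mathbb F_2$. Otherwise it is *twisted*.

Informally, a network is untwisted when its delays can be removed by a change of coordinates. Network (1) is twisted: its sensors span four distinct lines of $K^2$, whereas $\mathbb F_2^2$ has only three lines.

## 2 Lossless Clustering in Untwisted Networks

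This section shows that, in an untwisted network, the remote past is correlated randomness independent of everything else that matters.

**Theorem 1.** *For every untwisted network there is a constant $n_0$ with the following property. For every task of depth $d$, some policy that uses only each agent's last $d+n_0$ observations attains $\rho^*_t$ at every step $t$. In particular, it is optimal for every $\gamma$.*

*Proof.* Let $V^0$ be the $\mathbb F_2$-span of a basis as in Definition 3. Choose $\mathbb F_2$-subspaces $U_i^0\subset V^0$ with $KU_i^0=KU_i$. Dividing the basis by a polynomial, we may assume $V\subset M:=RV^0$. Then, for some nonzero $c\in R$ and all $i$,

$$cRU_i^0\subset U_i\subset RU^0_i.$$

Let $R_{<h}$ be the space of polynomials of degree less than $h$. Choose $h=d+O(1)$, with $h\ge\deg c$, so that $M_0:=R_{<h}V^0$ contains every filter of degree at most $d$. Put $M_1=cu^{h-\deg c}RV^0$. Division with remainder gives $M=M_0\oplus M_1$.

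Both components of an element of $U_i$ lie in $RU_i^0$. The second lies in $cRU_i^0\subset U_i$, so the first lies in $U_i$ too. Hence

$$U_i=(U_i\cap M_0)\oplus(U_i\cap M_1).$$

Fix a step and a joint decision rule. Extend the random functional on $V$ to a uniformly random functional on $M$. Its restrictions to $M_0$ and $M_1$ are independent, and the reward reads only the first. Fixing the second at a best value gives a rule that is at least as good and in which agent $i$ reads only $U_i\cap M_0$.

Elements of $U_i\cap M_0$ have degree at most $d+O(1)$. So do their coordinates in a fixed $R$-basis of $U_i$. They are therefore combinations of $G_i$ with coefficients of degree less than $d+n_0$, for a constant $n_0$. From step $d+n_0$ on, the best rule that reads only these spaces is available from the window and is optimal. At earlier steps the window is the whole history. ∎

The criterion of [9] need not find this clustering. In a linear network, the beliefs it compares are uniform on cosets of a fixed subspace, so their total variation distance is $0$ or $1$. If two agents read the same stream, the criterion keeps $2^t$ clusters for every $\delta<1$.

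## 3 Uncomputable Clustering in Twisted Quadruples

This section shows that any four agents that form a twisted network can be made to solve Diophantine equations. We put their sensors in normal form, build a test for quadratic relations, and encode equations as such relations. All other agents are given a single action.

### 3.1 A normal form

We use the classification of quadruples of subspaces [11], in the form valid over any field [18]. Up to renumbering, an indecomposable quadruple over $K$ is either defined over the prime field or has the form

$$E\oplus0,\qquad 0\oplus E,\qquad\{(e,e)\},\qquad\{(e,Te)\}\qquad\text{in }E\oplus E.\tag{2}$$

Here $T$ is the companion operator of a power of a monic irreducible polynomial $p\in K[X]$, with $p\ne X,X+1$.

If $p\in\mathbb F_2[X]$, then (2) is also defined over $\mathbb F_2$. A twisted quadruple $KU_1,\dots,KU_4$ therefore splits along a decomposition $K^m=(E\oplus E)\oplus V''$, where the first summand is (2) with $p\notin\mathbb F_2[X]$.

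Irreducible polynomials over $\mathbb F_2$ remain irreducible over $K$. So $p$ divides no nonzero $\varphi\in\mathbb F_2[X]$, and each such $\varphi(T)$ is invertible. We obtain the following objects.

- $E$ is a vector space over the field $k=\mathbb F_2(T)$.
- $L=K[X]/(p)$ is a global function field, finite over both $K$ and $k$.
- $E_0=\ker p(T)$ is a one-dimensional $L$-space inside $E$.
- The integral closure $O$ of $R$ in $L$ is a finitely generated $R$-module.

For network (1), we have $E=k=L=K$, $T=u$ and $O=R$.

Let $P$ be the projection onto $E\oplus E$ along $V''$. The $R$-module $P(V)$ is free. Hence $V$ has a basis consisting of a basis of $V\cap V''$ and lifts of a basis of $P(V)$. The outputs of these $m$ filters are again streams of independent fair bits. Call the first group the *background streams* and the second the *free streams*.

Once the background streams are fixed, the output of $f\in V$ is a constant plus the output of $Pf$, computed on the free streams. At a given step, the latter outputs form a uniform functional on $P(V)$. Extend it to a uniform $\mathbb F_2$-linear functional $(x,x')$ on $E\oplus E$, and write $Tx'$ for $e\mapsto x'(Te)$. By (2), the four agents' actions are then functions of finitely many values of, respectively,

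$$x,\qquad x',\qquad x+x',\qquad x+Tx'.\tag{3}$$

### 3.2 Testing quadratic relations

Tensor products are over $\mathbb F_2$ unless marked otherwise. We regard $e\otimes f$ as the bilinear form $(x,x')\mapsto x(e)x'(f)$, and $H^\top$ denotes the transpose of $H$. The symmetric algebra $\mathrm{Sym}_kE$ is a polynomial ring over $k$, and $\mathrm{Sym}^2_kE$ is its part of degree two.

**Lemma 1.** *A tensor $D\in E\otimes E$ vanishes in $\mathrm{Sym}^2_kE$ if and only if there are $H_3,H_4\in E\otimes E$ with*

$$D=(H_3+H_3^\top)+(1\otimes T)(H_4+H_4^\top).\tag{4}$$

*For every finitely generated $R$-module $\Lambda\subset E$, there is another one, $\Lambda'\supset\Lambda$, such that $H_3,H_4$ can be taken in $\Lambda'\otimes\Lambda'$ whenever $D\in\Lambda\otimes\Lambda$.*

*Proof.* Both terms of (4) vanish in $\mathrm{Sym}_k^2E$, since $T\in k$ and the characteristic is two.

Conversely, the kernel of $E\otimes E\to\mathrm{Sym}^2_kE$ is spanned by the tensors $e\otimes f+f\otimes e$ and $\kappa e\otimes f+e\otimes\kappa f$, for $\kappa\in k$. Write $\kappa=\varphi(T)/\psi(T)$. The polynomial $\varphi(X)\psi(Y)+\psi(X)\varphi(Y)$ is divisible by $X+Y$, so a tensor of the second kind equals $(T\otimes1+1\otimes T)H$ for some $H$. This has the form (4), with $H_4=H$ and $H_3=(T\otimes1)H$.

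For the last claim, let $\mathbb F_2[u,v]$ act through $u\otimes1$ and $1\otimes u$. Symmetric polynomials commute with transposition and with $1\otimes T$. So the tensors in $\Lambda\otimes\Lambda$ of the form (4) make up a module over $\mathbb F_2[u+v,uv]$. It is finitely generated, because $\Lambda\otimes\Lambda$ is finitely generated over this Noetherian ring. Choose $\Lambda'\supset\Lambda$ so that $\Lambda'\otimes\Lambda'$ contains tensors $H_3,H_4$ for each generator. ∎

A *relation system* $\Sigma$ is a finite list of relations

$$a_1b_1+\dots+a_qb_q=0\quad\text{in }\mathrm{Sym}_k^2E,$$

where each symbol $a_j,b_j$ is an unknown ranging over $E$ or a constant in $E$.

We use the Reed–Muller testing theorem [1,5] in the following form. Write $\Delta_hf(z)=f(z+h)+f(z)$. There is an absolute constant $C$ such that every $f:\mathbb F_2^n\to\mathbb F_2$ is within distance $C\cdot\Pr[\Delta_{h_1}\Delta_{h_2}\Delta_{h_3}f(z)\neq0]$ of a polynomial of degree at most two. Here $z,h_1,h_2,h_3$ are independent and uniform, and distance is the probability of disagreement.

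**Lemma 2.** *Fix a finitely generated $R$-module $\Lambda\subset E$, a finite set $\Xi\subset\Lambda$ and an integer $q$. There are a nonzero $c\in R$, a depth $d$ and $\eta>0$ with the following property. From any relation system $\Sigma$ with constants in $\Xi$ and at most $q$ terms per relation, one can compute a task of depth $d$, with rewards in $\{0,1\}$, such that:*

*(i) If $\Sigma$ has a solution in $\Lambda$, then $g=1$.*

*(ii) Fix a policy and the background streams. If the conditional expected reward at some step exceeds $1-\eta$, then $\Sigma$ has a solution in $\Lambda^+=\{a\in E:(ca,0)\in P(V)\}$. Moreover, for each unknown $a$, one bit of agent 1's action at that step is within distance $\eta$ of a constant plus the output of $(ca,0)$.*

*Proof.* Take $\Lambda'$ from Lemma 1. Since it is finitely generated, there is a nonzero $c\in R$ such that, for all $e\in c\Lambda'$,

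$$(e,0)\in U_1,\quad(0,e),(0,Te)\in U_2,\quad(e,e)\in U_3,\quad(e,Te)\in U_4.\tag{5}$$

*The task.* For each symbol $a$, agents 1, 2 and 3 report bits $f_1^a,f_2^a,f_3^a$. For each relation, the four agents report bits $\Phi_1,\dots,\Phi_4$. The reward is $1$ exactly when all the following tests pass.

1. For every symbol $a$, $\;f_1^a+f_2^a+f_3^a=0$.
2. For every constant $a$, the bit $f_1^a$ is the current output of the filter $(ca,0)$.
3. For every relation, $\sum_jf_1^{a_j}f_2^{b_j}=\Phi_1+\Phi_2+\Phi_3+\Phi_4$.

Only the second test reads the source, and the depth it needs is fixed.

*Completeness.* Take a solution in $\Lambda$. For a symbol $a$, let the three agents report the outputs of $(ca,0)$, $(0,ca)$ and $(ca,ca)$. For a relation, Lemma 1 writes $D=\sum_jca_j\otimes cb_j$ in the form (4), with $H_3,H_4\in c\Lambda'\otimes c\Lambda'$. Set

$$\Phi_3(z)=H_3(z,z),\quad\Phi_4(z)=H_4(z,z),\quad\Phi_1=\Phi_3+\Phi_4,\quad\Phi_2(z)=\Phi_3(z)+\Phi_4(Tz).$$

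Expanding and using (4) gives

$$D(x,x')=\Phi_1(x)+\Phi_2(x')+\Phi_3(x+x')+\Phi_4(x+Tx').\tag{6}$$

In this paragraph, $x(e)$ and $x'(e)$ denote the actual outputs of $(e,0)$ and $(0,e)$. By (5), each agent can evaluate its term from some step on. All tests then pass, so $g=1$.

*Soundness of the linear tests.* Regard the reported bits as functions of the variables in (3). Write $\hat f$ for the Fourier transform of $(-1)^f$. The first test gives

$$1-2\eta<\sum_{e\in E}\hat f^a_1(e)\hat f^a_2(e)\hat f^a_3(e)\le\max_e|\hat f^a_1(e)|,$$

by Cauchy–Schwarz and Parseval. So $f_1^a$ is within $\eta$ of $x(\tilde a)$ plus a constant, for some $\tilde a\in E$. Since $\hat f_1^a(\tilde a)\ne0$, we have $(\tilde a,0)\in P(U_1)\subset P(V)$.

Substitute this approximation in the first test and fix a best value of $x+x'$. This shows that $f_2^a$ is within $2\eta$ of $x'(\tilde a)$ plus a constant. If $a$ is a constant and $\eta<1/4$, the second test forces $\tilde a=ca$.

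*Soundness of the quadratic test.* Fix a relation, and put $D=\sum_j\tilde a_j\otimes\tilde b_j$ and $\eta'=(3q+1)\eta$. After absorbing affine terms into $\Phi_1$ and $\Phi_2$, identity (6) holds with probability at least $1-\eta'$.

Differentiate (6) along the random directions $(0,h_1)$, $(h_2,0)$ and $(h_3,h_3)$. This removes $\Phi_1$, $\Phi_2$ and $\Phi_3$. It also removes $D$, which has degree two. Hence

$$\Delta_{Th_1}\Delta_{h_2}\Delta_{(1+T)h_3}\Phi_4(x+Tx')=0$$

with probability at least $1-8\eta'$. Since $T$ and $1+T$ are invertible, the point and the three directions are independent and uniform. So $\Phi_4$ is within $8C\eta'$ of a polynomial of degree at most two. Replacing the third direction by $(Th_3,h_3)$ gives the same conclusion for $\Phi_3$.

The second derivatives of these two polynomials are bilinear forms $B_3,B_4$, each of the shape $H+H^\top$. Differentiating (6) along $(h,0)$ and $(0,h')$ gives

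$$D(h,h')=B_3(h,h')+B_4(h,Th')$$

with probability at least $1-(4+64C)\eta'$. Choose $\eta$ so that this exceeds $3/4$. A nonzero bilinear form is nonzero with probability at least $1/4$, so the identity is exact. By Lemma 1, $D$ vanishes in $\mathrm{Sym}^2_kE$.

Multiplication by $c^{-1}$ is a $k$-linear automorphism of $E$. The values $a=c^{-1}\tilde a$ therefore solve $\Sigma$, and they lie in $\Lambda^+$. ∎

Each relation was decoded separately, so $\eta$ does not depend on the size of $\Sigma$.

### 3.3 Encoding Diophantine equations

Solvability of polynomial systems over $O$ is undecidable. This is due to Denef [8] for $O=R$ and to Shlapentokh [21] for rings of $S$-integers in global function fields. It also follows from undecidability over $L$ [10]: write the unknowns as fractions, and use the fact that $z\in O$ is nonzero exactly when it divides some $(1+uy)(1+(1+u)y')$ with $y,y'\in O$.

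Fix a finite set of generators of the ring $O$ that includes $1$. By adding unknowns, we may assume that every equation is $ww'=w''$, $w+w'=w''$, or $w=o$ for a generator $o$.

For network (1), the product in $\mathrm{Sym}^2_kE$ is ordinary multiplication, so Lemma 2 tests such equations directly. In general it sees only the $k$-linear structure of $E$. We recover multiplication in $L$ by unique factorization.

Let $\theta_1,\dots,\theta_s$ be a $k$-basis of $L$. Let $\zeta_1,\dots,\zeta_s$ be the dual basis for the pairing $(y,z)\mapsto\lambda(yz)$, where $\lambda:L\to k$ is any nonzero $k$-linear form. Identify $E_0$ with $L$, and put $\zeta=\sum_i\zeta_i\otimes\theta_i\in E\otimes_kL$. Then

$$\sum_i\zeta_i\otimes w\theta_i=\sum_iw\zeta_i\otimes\theta_i\qquad(w\in L).\tag{7}$$

Indeed, under the isomorphism $L\otimes_kL\to\mathrm{End}_kL$ that sends $y\otimes y'$ to $z\mapsto\lambda(yz)y'$, both sides become multiplication by $w$.

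**Lemma 3.** *There are $\Lambda,\Xi,q$ as in Lemma 2 with the following property. Fix any finitely generated $R$-module $\Lambda^+\subset E$. From a polynomial system $\mathcal E$ over $O$, one can compute a relation system $\Sigma$, with constants in $\Xi$ and at most $q$ terms per relation, such that:*

*(i) If $\mathcal E$ is solvable in $O$, then $\Sigma$ is solvable in $\Lambda$.*

*(ii) Every solution of $\Sigma$ in $\Lambda^+$ yields a solution of $\mathcal E$ in $O$. For each unknown $w$ of $\mathcal E$, two designated unknowns of $\Sigma$ then have the values $w\zeta_1$ and $w^2\zeta_1$.*

*Proof.* The set $I=\{w\in L:w\zeta_1\in\Lambda^+\}$ is a finitely generated $R$-module. So its elements have bounded pole order at the primes of $O$. Choose $j\ge1$ with $2^j$ above this bound. For each unknown $w$ of $\mathcal E$, add unknowns for $w^2,w^4,\dots,w^{2^j}$, defined by repeated squaring.

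We work in $\mathrm{Sym}_kE\otimes_kL$, a polynomial ring over $L$ whose linear forms are $E\otimes_kL$. For each unknown $w$, introduce a linear form $\alpha_w=\sum_ia_{w,i}\otimes\theta_i$ with unknown components $a_{w,i}\in E$. Translate the three kinds of equation into

$$\alpha_w\alpha_{w'}=\alpha_{w''}\zeta,\qquad(\alpha_w+\alpha_{w'}+\alpha_{w''})\zeta=0,\qquad(\alpha_w+o\zeta)\zeta=0.\tag{8}$$

Expanding in the basis $\theta_i$ turns each equation into $s$ relations in $\mathrm{Sym}^2_kE$, each with at most $3s^2$ terms. Their coefficients are the finitely many structure constants $\kappa\in k$ of this basis.

We remove these coefficients as follows. If $b$ is a constant, then $\kappa b$ is another constant. If $b$ is an unknown, add an unknown $b^\kappa$ and the relation $b^\kappa\cdot\zeta_1+b\cdot(\kappa\zeta_1)=0$. This forces $b^\kappa=\kappa b$, because $\mathrm{Sym}_kE$ is a domain.

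This defines $\Sigma$, and its constants come from a fixed finite set $\Xi$. Let $\Lambda$ be the $O$-module generated by all $\zeta_i$ and $\kappa\zeta_i$. It contains $\Xi$ and depends on neither $\mathcal E$ nor $j$.

Given a solution of $\mathcal E$ in $O$, take $\alpha_w=w\zeta$. By (7), its components are $w\zeta_i\in\Lambda$. This proves (i).

Conversely, take a solution of $\Sigma$ in $\Lambda^+$. For each original unknown, $\alpha_w^2=\alpha_{w^2}\zeta$. The nonzero linear form $\zeta$ is prime, so it divides $\alpha_w$. Thus $\alpha_w$ is a scalar multiple of $\zeta$, and we take that scalar in $L$ as the value of $w$. The same then holds for the repeated squares.

By (8), these scalars solve $\mathcal E$ in $L$. By (7), $a_{w,1}=w\zeta_1$. In particular $w^{2^j}\in I$, so $w$ has no pole at a prime of $O$, and $w\in O$. ∎

### 3.4 Undecidability and the number of labels

We can now state the second behavior.

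**Theorem 2.** *Suppose that some four agents of a network, taken alone, form a twisted network. There are $d$ and $\eta>0$, depending only on the network, such that the following hold for tasks of depth $d$ with rewards in $\{0,1\}$.*

*(a) No algorithm distinguishes tasks with $g=1$ from tasks with $g\le1-\eta$.*

*(b) There is no computable function $\nu$ of the task such that, for every task and every $\gamma$, some policy with $\nu$ labels per agent has normalized regret at most $\eta/8$.*

*Proof.* Take $\Lambda,\Xi,q$ from Lemma 3, and then $c,d,\eta,\Lambda^+$ from Lemma 2. The module $\Lambda^+$ is finitely generated. Decrease $\eta$ so that its binary entropy $H_2(\eta)$ is at most $1/2$. The two lemmas turn a system $\mathcal E$ into a task.

If $\mathcal E$ is solvable in $O$, then $g=1$. If $g>1-\eta$, then some step has expected reward above $1-\eta$. This remains true for some value of the background streams, so $\mathcal E$ is solvable in $O$. This proves (a).

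For (b), we show that a good policy with few labels yields a small solution.

*Heights.* For $w\in L$, let $\mathrm{ht}(w)$ be the degree of $(cw\zeta_1,0)$ in the chosen basis of $P(V)$. Write $w=\sum_ic_io_i$ in an $R$-basis of $O$, with $c_i\in K$. Then $\mathrm{ht}(w)=\max_i\deg c_i+O(1)$. In particular, the elements of $O$ below a given height can be searched exhaustively.

Next, $w^2=\sum_ic_i^2o_i^2$. The map from $(c_i^2)_i$ to $(cw^2\zeta_1,0)$ is injective and linear over $\mathbb F_2(u^2)$. Passing to coordinates over that field, with basis $1,u$ of $K$, changes degrees by at most one. So there is a constant integer $C_1$ with

$$|\mathrm{ht}(w^2)-2\,\mathrm{ht}(w)|\le C_1\qquad(w\neq0).\tag{9}$$

*What a label can carry.* Fix the background streams, and suppose that agent 1 uses $\nu$ labels. Let $d_1$ bound the degrees of $P(G_1)$. Fix a time $\tau$, and call the free symbols at times up to $\tau-d_1$ *old* and the others *new*. Every action of agent 1 from time $\tau$ on is a function of its label at $\tau$ and the new symbols.

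Suppose that $n$ bits of these actions are each within distance $\eta$ of an affine function of the free symbols. Suppose also that the earliest times involved in these $n$ functions are distinct and at most $\tau-d_1$. Given the new symbols, the functions are then independent fair bits. Fano's inequality gives $n\le\log_2\nu+nH_2(\eta)$, so

$$n\le2\log_2\nu.\tag{10}$$

*A bounded solution.* Assume that $\nu$ is a computable function as in (b). Let $\mathcal E$ be solvable, with $n_{\mathcal E}$ unknowns. Compute an integer

$$\ell>2n_{\mathcal E}(2C_1+1)(2\log_2\nu)^2.$$

Take $\gamma$ so close to $1$ that $\gamma^\ell>1/2$ and $v_\gamma^*>1-\eta/8$. The promised policy has $v_\gamma>1-\eta/4$. Fix the background streams, at all times, so that the same inequality holds conditionally.

Call a step *good* if its conditional expected reward exceeds $1-\eta$. The other steps have total weight less than $1/4$ under the weights $(1-\gamma)\gamma^t$. Split time into consecutive blocks of length $\ell$. If at least half of the steps in every block were not good, their weight would be at least $\gamma^\ell/2>1/4$. So some block $[\tau,\tau+\ell)$ contains more than $\ell/2$ good steps.

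Each good step $t$ yields a solution of $\mathcal E$ in $O$. Suppose that each of these solutions has a coordinate of height above $\ell+d_1+C_1$. Then one fixed unknown has such a value $w_t$ at more than $\ell/(2n_{\mathcal E})$ steps of the block.

At these steps, agent 1 approximately reports two affine functions whose earliest times are

$$\beta_t=t-\mathrm{ht}(w_t),\qquad\beta'_t=t-\mathrm{ht}(w_t^2).$$

Both are at most $\tau-d_1$. By (10), each of $\beta_t$ and $\beta_t'$ takes at most $2\log_2\nu$ values. By (9), $|t-(2\beta_t-\beta'_t)|\le C_1$. So there are at most $(2C_1+1)(2\log_2\nu)^2$ such steps, which contradicts the choice of $\ell$.

Every solvable $\mathcal E$ therefore has a solution of height at most $\ell+d_1+C_1$. Exhaustive search would then decide solvability over $O$, which is impossible. ∎

Part (b) holds even though the clusters may depend on the task, the step and the discount factor, and may be chosen with unlimited computation.

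## 4 The Dichotomy and Its Range

This section combines the two theorems and shows where the resulting classification stops.

### 4.1 At most four agents or two streams

**Corollary 1.** *Consider a linear sensor network with $N\le4$ or $m\le2$. If it is untwisted, Theorem 1 applies. If it is twisted, Theorem 2 applies. Every network with $N\le3$ is untwisted. A network with $m=2$ is twisted exactly when the spaces $KU_i$ include four distinct lines.*

*Proof.* For $N=4$ the claim is immediate. The indecomposable triples of subspaces over any field are one-dimensional or consist of three distinct lines in a plane. All of these are defined over the prime field, which settles $N\le3$.

The case $m=1$ is trivial. For $m=2$, any three distinct lines can be moved to the three lines defined over $\mathbb F_2$. Four distinct lines cannot all be defined over $\mathbb F_2$, so the corresponding four agents form a twisted network. ∎

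### 4.2 A third behavior for five agents

Consider three streams $x,y,z$ and five agents that respectively observe

$$x_t,\qquad y_t,\qquad z_t,\qquad x_t+y_t+z_t,\qquad x_t+y_{t-1}+z_{t-2}.\tag{11}$$

Any three of these five filters are linearly independent over $K$.

**Theorem 3.** *For network (11):*

*(a) The value $g$ can be computed to any accuracy from the task. From the task and a rational $\varepsilon>0$, one can also compute a window length that gives normalized regret at most $\varepsilon$ for every $\gamma$.*

*(b) No fixed number of labels allows an optimal policy for all tasks of depth $0$.*

*Proof.* (a) Scale the rewards into $[-1,1]$. Let $W$ be the finite space of filters of degree at most $d$, and let $A$ be the joint action set. Consider a rule at some step, and let $f_{i,a}$ be the probability that agent $i$ plays $a$, as a function of its history. Expanding the reward in characters, its expectation is a sum of $|A||W|$ terms

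$$\mathbb E\Big[(-1)^\chi\prod_if_{i,a^i}\Big],\qquad\chi\in W,$$

with coefficients of modulus at most $1$.

Fix $i$ and split the other agents into two pairs. Let $Y$ and $Y'$ be the sums of the modules within each pair. Then $U_i\cap Y=U_i\cap Y'=0$. For real functions $f,\phi,\phi'$ that read $U_i,Y,Y'$, with ordinary Fourier coefficients,

$$\big|\mathbb E[(-1)^\chi f\phi\phi']\big|=\Big|\sum_{\alpha+\beta+\beta'=\chi}\hat f(\alpha)\hat\phi(\beta)\hat\phi'(\beta')\Big|\le\max_\alpha|\hat f(\alpha)|\,\|\phi\|_2\|\phi'\|_2.$$

The inequality holds because each of $\beta$ and $\beta'$ determines the whole triple.

Fix a rational $\theta>0$. By Parseval, at most $J=\lceil|A|/\theta^2\rceil$ filters carry a coefficient of modulus at least $\theta$ in some $f_{i,a}$. Replace each $f_{i,a}$ by its conditional expectation given these filters. The difference has all coefficients smaller than $\theta$. Doing this for the five agents in turn changes the expected reward by at most $5|A||W|\theta$.

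So $g$ is within $5|A||W|\theta$ of the best value attainable when each agent $i$ reads just $J$ elements of $U_i$. That best value is at most $g$, since any such choice is available from some step on.

For a given choice, the value is that of a finite team problem. It depends only on which sums vanish among the $5J$ chosen filters and a basis of $W$. There are finitely many such patterns. Whether a pattern occurs is a first-order question about $(V,+,U_1,\dots,U_5)$ with constants. When filters are written as words of coefficients, addition and membership in each $U_i$ are recognized by finite automata. Such questions are therefore decidable [16], and $g$ can be approximated.

Finally, search for an $n$ that these approximations certify to satisfy $\rho_n^*\ge g-\varepsilon$. Act optimally up to step $n$, and thereafter apply the rule for step $n$ to the last $n$ observations. This loses at most $\varepsilon$ at every step.

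(b) Fix $n$. Each agent $i$ reports bits $f_i^0,\dots,f_i^{n+2}$. The reward is $1$ if $f_1^0=x_t$ and

$$f_1^j+f_2^j+f_3^j=f_4^j\quad(j\le n+2),\qquad f_1^j+f_2^{j+1}+f_3^{j+2}=f_5^j\quad(j\le n),$$

and it is $0$ otherwise. If every agent reports as bit $j$ its observation from $j$ steps ago, the team earns $1$ at all large steps. So an optimal policy must pass every test with certainty at those steps.

The first family of tests then makes $f_1^j,f_2^j,f_3^j$ affine functions of their streams, with a common linear part $p_j\in R$. The second family gives $p_{j+1}=up_j$ for $j\le n$, and the remaining test gives $p_0=1$. Agent 1's action thus determines its last $n+1$ observations, so it needs at least $2^{n+1}$ labels. ∎

Network (11) satisfies neither the conclusion of Theorem 1 nor that of Theorem 2. Neither bound in Corollary 1 can therefore be raised. Table 1 collects the results.

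| Network | Clusters needed, uniformly in $\gamma$ | Long-run value |
|---|---|---|
| Untwisted (always when $N\le3$) | Lossless window of length $d+O(1)$ | Exactly computable |
| Twisted, with $N=4$ or $m=2$ | No computable bound for some constant regret | Not approximable |
| Network (11), with $N=5$, $m=3$ | Computable bound for each $\varepsilon$; no lossless bound in terms of $d$ alone | Approximable |

**Table 1.** The three behaviors of binary linear sensor networks established here.

## 5 Discussion, Conclusion and Future Work

For linear sensor networks with at most four agents or two streams, one algebraic property decides whether clustering can do without discounting. In this range a network either admits lossless windows or admits no computable bound on the clusters needed for a small constant regret. We know of no earlier classification of this kind.

Existing positive results give sufficient conditions. Kara and Yüksel [15] derive near-optimal windows for one agent from filter stability. Sang and Maheshwari [20] treat discounted games under forgetting assumptions that include beliefs about the other agents' information, with bounds that grow as $(1-\gamma)^{-2}$. Chatterjee et al. [7] approximate long-run values under a Doeblin condition when signals are public. Theorem 1 is restricted to linear networks, but it is exact, holds for all $\gamma$, and has a converse in the range of Corollary 1.

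On the negative side, the inapproximability of long-run POMDP values [17] relies on actions that steer the hidden state. Closer to our setting, Berwanger and van den Bogaard [4] and Yin [22] prove undecidability for observers who must reach a correct joint decision on every run. Those results concern worst-case correctness and specially built plants. Theorem 2 gives a constant gap in expected reward, and it applies to every linear network containing a twisted quadruple.

Several tools are borrowed. Lemma 2 follows the plan of the Hadamard-code proof system for quadratic equations [2], using linearity testing [6] and Reed–Muller testing [1,5]. The role of quadratic functions in four-point patterns is familiar from Gowers's work [12]. Theorem 3(a) uses the complexity-one argument of Green and Tao [14] and a weak form of arithmetic regularity [13]. The steps specific to this paper are the identification of what four delayed sensors can certify (Lemma 1), the recovery of the ring $O$ from it (Lemma 3), and the bound on time-varying labels.

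The results assume exact binary sensors and actions that affect only rewards, and the constant $\eta$ is small and depends on the network. We have not classified networks with at least five agents and at least three streams. Theorems 2 and 3 suggest that the boundary of computability there depends on whether quadratic or higher-degree functions of the sensors can detect the twisting. Making that precise is the natural next step.
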